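# The Price of Locality in Multi-Player Walking Bandits and Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player walking bandits, each player sees a changing subset of the arms, and players who pull the same arm receive nothing. The algorithm proposed for this model assumes that every player learns every subset in every round. We determine how much reward is lost when players have only $r$ exchanges with their neighbors per round. Suppose that each player sees at most $\Delta$ arms and each arm is seen by at most $\Delta$ players. For $r$ at most polylogarithmic in $\Delta$, the worst-case long-run regret per player and round is
$$\Theta\!\left(\min\left\{1,\ \frac{\log\Delta}{r\log\log\Delta}\right\}\right).$$
This follows from a tight bound for a basic problem of distributed computing. In the LOCAL model, $(1-\varepsilon)$-approximate bipartite matching takes $\Theta(\varepsilon^{-1}\log\Delta/\log\log\Delta)$ rounds, for all small $\varepsilon\ge1/\operatorname{polylog}\Delta$. Thus the two classical lower bounds, $1/\varepsilon$ and $\log\Delta/\log\log\Delta$, multiply. For smaller $\varepsilon$ the upper bound still holds, and $\Omega(\varepsilon^{-1}\sqrt{\log\Delta})$ rounds remain necessary.

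## 1 Introduction

In a multi-player bandit problem, several learners share a set of arms with unknown rewards and must avoid colliding. Most work lets every player reach every arm. In wireless scheduling and edge computing, however, a player can reach only nearby arms, and the arms move.

Xiong and Li (2023) modeled this as *walking bandits*. They asked whether players who share information with their neighbors can earn nearly the optimal reward. Their algorithm begins each round by making all the players' arm sets known to everyone. On a large network, this needs as many exchanges per round as the diameter. What can be achieved with a bounded number of exchanges was left unanswered.

The question is nontrivial even with known means. The players must then approximate a maximum bipartite matching from local views, and two obstacles to this are classical.

- Long paths force a view of radius $\Omega(1/\varepsilon)$ for accuracy $1-\varepsilon$.
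- High degrees force radius $\Omega(\log\Delta/\log\log\Delta)$, even for a constant factor (Kuhn, Moscibroda, and Wattenhofer 2016).

These bounds do not say whether the true cost is their sum, their product, or more.

We show that it is the product whenever $\varepsilon\ge1/\operatorname{polylog}\Delta$. There are four ingredients.

1. **A slow path.** We build a graph that acts like a path with $m$ links, in which the relevant information needs $J$ rounds to cross each link. Its degree is $(mJ)^{O(J)}$.
2. **A product of paths.** A short second construction gives the lower bound $\Omega(\varepsilon^{-1}\sqrt{\log\Delta})$ for every small $\varepsilon$.
3. **An optimal fractional algorithm.** A price dynamics with large steps attains the product bound.
4. **Rounding in $O(1/\varepsilon)$ rounds**, with no dependence on the degree or the size of the graph.

Both lower bounds hold on a fixed communication network known to all players. They therefore apply afresh in every round of the bandit problem. Combining the algorithm with upper confidence bounds gives the corresponding regret guarantee, which improves when the arms walk slowly.

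## 2 Related Work

Boursier and Perchet (2024) survey multi-player bandits. With full access to the arms, decentralization costs little. Even adversarial rewards without collision information allow $\widetilde O(\sqrt T)$ regret (Gan 2026). Changing arm sets were studied for a single learner by Kleinberg, Niculescu-Mizil, and Sharma (2010). Our treatment of unknown means is the standard optimistic one (Auer, Cesa-Bianchi, and Fischer 2002; Kveton et al. 2015).

For distributed matching, Bar-Yehuda et al. (2017) obtained $O(\log\Delta/\log\log\Delta)$ rounds for constant $\varepsilon$, with superlinear dependence on $1/\varepsilon$. Ahmadi, Kuhn, and Oshman (2018) solved the fractional problem in $O(\varepsilon^{-2}\log\Delta)$ rounds and showed how to round the solution. Davies-Peck (2026) studies the dependence on the number of vertices.

Dependence $1/\varepsilon$ up to logarithmic factors is known from accelerated optimization (Sherman 2017; Assadi et al. 2022; Diakonikolas and Kornowski 2026). Cohen and Roghani (2026) give a local computation algorithm with $\Delta^{O(1/\varepsilon)}$ queries, together with distributed implementations. Our claim is the joint dependence on $\varepsilon$ and $\Delta$ up to a constant factor. To our knowledge, no earlier round lower bound for matching multiplies $1/\varepsilon$ by an unbounded function of $\Delta$.

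We borrow several ideas.

- Small classes of high-degree vertices and high-girth lifts come from Kuhn, Moscibroda, and Wattenhofer (2016).
- The closest layered construction is the query lower bound of Behnezhad, Roghani, and Rubinstein (2023). By the usual simulation it gives only $\Omega(1/\varepsilon)$ rounds.
- Our product of paths is related to the grids of Goel, Kapralov, and Khanna (2012), and to the square-root effect in parallel repetition (Raz 2011).
- Our algorithm uses optimistic price updates (Rakhlin and Sridharan 2013), large multiplicative steps (Bar-Yehuda et al. 2017), and bit-by-bit rounding along trails (Fischer 2017).

## 3 Problem Formulation

There are $N$ players, $K\ge N$ arms and $T$ rounds. Arm $k$ has independent, identically distributed rewards in $[0,1]$ with unknown mean $\mu_k$. The players are the vertices of a fixed connected communication graph $\mathcal G$.

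**Walking Arms with Collisions.** At the start of round $t$, player $i$ learns her set $S_i(t)$ of available arms. The sequence of sets is arbitrary but fixed in advance. Players whose sets intersect are adjacent in $\mathcal G$.

The *availability graph* $G_t$ joins each player to her available arms. It is bipartite, and its maximum degree is at most $\Delta\ge2$. Let $V$ bound the number of pairs $(i,t)$ with $t\ge2$ and $S_i(t)\ne S_i(t-1)$.

A player pulls one available arm or stays idle. A pull is *successful*, and earns the arm's reward, if nobody else pulls that arm. Otherwise it earns zero. Each player observes her own reward and whether she collided.

**Networked Information Sharing.** Before pulling, the players perform $r\ge1$ synchronous exchanges. In an exchange, each player may send an arbitrary message to each neighbor.

**Policy.** A player's action depends on her observations, the messages she has received, and random bits. Our algorithm uses $N,K,T,\Delta,V,r$ and private randomness. Our lower bounds also allow shared randomness and knowledge of $\mathcal G$ and the means.

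**Regret.** For a graph with edge weights $w$, let $\mathrm{OPT}(w)$ be the maximum weight of a matching, and let $\nu$ be the maximum size of a matching. Write $\mathrm{OPT}_t(\mu)$ for the optimum in $G_t$ when each edge at arm $k$ has weight $\mu_k$. Then
$$R(T)=\sum_{t=1}^T\mathrm{OPT}_t(\mu)-\mathbb E[\text{total reward}].$$

**Local Algorithms.** A *radius-$\ell$ algorithm* on a graph is an $\ell$-round algorithm in the LOCAL model. The output of a vertex depends only on the names, random bits and weighted incident edges of the vertices within distance $\ell$.

In $G_t$, the part of the graph seen in this way by a player is determined by the sets of players within $\mathcal G$-distance $\ell$. Hence $\ell$ exchanges suffice to simulate the algorithm. The random bits of an arm are supplied by its lowest-numbered player.

Throughout, $c$ and $C$ denote positive absolute constants, $z_+=\max\{z,0\}$, and
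$$\Lambda=\frac{\ln\Delta}{\ln\ln(16\Delta)},\qquad \Gamma_\ell=\max\left\{\frac{\ln\Delta}{\ln(2\ell)},\ \sqrt{\ln\Delta}\right\}.$$
Note that $\Lambda\ge1/2$.

## 4 The Local-UCB Algorithm

### 4.1 Algorithm Overview

Time is divided into blocks of length
$$B=\left\lceil\sqrt{\frac{\Lambda NT}{r(V+K)}}\right\rceil .$$
Let $\tau$ be the first round of a block.

**Information Sharing.** Players forward every successful observation that they know. By round $\tau$, everyone knows all observations from rounds up to $\tau-N$.

**Exploration.** Suppose that these observations contain $n$ samples of arm $k$, with average $\hat\mu_k$. Put $\gamma=\ln(2KT)$ and
$$U_k(\tau)=\min\{1,\ \hat\mu_k+\sqrt{\gamma/n}\},$$
with $U_k(\tau)=1$ if $n=0$.

**Exploitation.** The players spend the block's $rB$ exchanges computing a matching $M_\tau$ of $G_\tau$ with weights $U(\tau)$. They run Price2Match and then Round2Match.

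They use $M_\tau$ in rounds $\tau+B-1,\dots,\tau+2B-2$. A player pulls her matched arm if it is still available, and otherwise idles. Everyone idles in the first $B-1$ rounds. No collision ever occurs.

### 4.2 Price2Match

For nonnegative edge values $x$, write $|x|=\sum_ex_e$. The *load* of a vertex is $\lambda_v=\sum_{e\ni v}x_e$. A *fractional matching* has all loads at most one. Set
$$\eta=\max\{1,\tfrac14\ln\ln\Delta\},\qquad H=8\eta e^{\eta},\qquad \sigma=4/H^2 .$$

**Algorithm 1 (Price2Match).** The input is weights $w_e\in[0,1]$ and an iteration count $m$. Start with $x^0_e=1/\Delta$ and $y^0_v=0$. For $s=1,\dots,m$, compute
$$\begin{aligned}
\hat y_v^s&=\big(y_v^{s-1}+\sigma(\lambda_v^{s-1}-1)\big)_+,\\
p_v^s&=\hat y_v^s+\mathbf 1\{\lambda_v^{s-1}>H\},\\
x_{uv}^s&=x_{uv}^{s-1}\exp\big(\eta(w_{uv}-p_u^s-p_v^s)\big),\\
y_v^s&=\big(y_v^{s-1}+\sigma(\lambda_v^{s}-1)\big)_+ .
\end{aligned}$$
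Let bars denote averages over $s=1,\dots,m$. Return $x'_{uv}=\bar x_{uv}/\max\{1,\bar\lambda_u,\bar\lambda_v\}$.

Each iteration takes one communication round, in which vertices announce their prices $p_v^s$. The surcharge at loads above $H$ keeps the dynamics stable although $\eta$ is unbounded. This is the source of the factor $\log\log\Delta$.

### 4.3 Round2Match

**Algorithm 2 (Round2Match).** The input is a fractional matching $x$ and $\varepsilon\in(0,1)$. Let $b=\lceil2\log_2(1/\varepsilon)\rceil$. First round each value, independently and without bias, to an adjacent multiple of $2^{-b}$. Then, for $h=b,\dots,1$, put
$$\pi_h=\min\{1,\varepsilon2^{h/4}\},\qquad \ell_h=\lceil2^{-h/8}/\varepsilon\rceil,$$
and do the following with fresh randomness.

1. Call an edge *odd* if its value is an odd multiple of $2^{-h}$. Each vertex pairs up its odd edges, leaving at most one unpaired. Call each pair a *link*.
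2. Each vertex independently becomes a *breaker* with probability $\pi_h$. A breaker deletes all its links. The remaining links arrange the odd edges into open or closed trails. Closed trails have even length because the graph is bipartite.
3. A trail is *short* if its links lie at fewer than $\ell_h$ distinct vertices, and *long* otherwise. The *window* of an edge is its whole trail if the trail is short. Otherwise it consists of the edges within $\ell_h$ links.
4. Each odd edge draws a uniform rank in $[0,1]$ and a fair sign. Edge $e$ takes the sign drawn by the lowest-ranked edge in its window and reverses it once for each link between them. It adds this sign times $2^{-h}$ to its value.

All values are now zero or one. Each vertex selects one incident edge of value one, if it has any. Return the edges selected by both endpoints.

**Remark 1.** Cutting trails at random individual links would lose the same amount at every bit. At a breaker, many independent errors meet and largely cancel. This makes the losses and the radii summable over $h$.

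## 5 Performance Analysis

We first analyze the matching problem and then the regret. All proofs are in the appendix.

### 5.1 Collision Mitigation

**Theorem 1.** *Let $\Delta\ge2$ and $\ell\ge1$, and consider bipartite graphs of maximum degree at most $\Delta$.*

*(a) There is a radius-$\ell$ algorithm which, on every such graph with weights in $[0,1]$, returns a matching $M$ with*
$$\mathbb E\,w(M)\ge\mathrm{OPT}(w)-C\frac{\Lambda}{\ell}\,\nu .$$

*(b) For every radius-$\ell$ matching algorithm, there is such a graph on which*
$$\mathbb E|M|\le\left(1-c\min\left\{1,\frac{\Gamma_\ell}{\ell}\right\}\right)\nu .$$

When $\ell$ is at most polylogarithmic in $\Delta$, we have $\Gamma_\ell=\Omega(\Lambda)$. This gives the following.

**Corollary 1.** *Fix $a>0$, and let $(\ln\Delta)^{-a}\le\varepsilon<c$. Computing a bipartite matching of expected size at least $(1-\varepsilon)\nu$ has LOCAL complexity*
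$$\Theta\!\left(\frac{\log\Delta}{\varepsilon\log\log\Delta}\right),$$
*with constants depending only on $a$.*

**Remark 2.** The graphs behind the term $\sqrt{\ln\Delta}$ have only $(2\ell)^{O(\log\Delta)}$ vertices. For $n\ge32(\ell+1)$, they force a relative loss of
$$\Omega\left(\min\left\{1,\ \frac1\ell\sqrt{\frac{\log n}{\log 2\ell}}\right\}\right)$$
on graphs with at most $n$ vertices. For small constant $\varepsilon$, this recovers the known $\Omega(\sqrt{\log n/\log\log n})$ round bound without using high girth.

### 5.2 Regret Analysis

**Theorem 2.** *Local-UCB satisfies*
$$R(T)\le C\left(\min\left\{\frac{\Lambda NT}{r},\ \sqrt{\frac{\Lambda NVT}{r}}\right\}+\sqrt{NKT\ln(\Delta KT)}+NK\right).$$

The first term is the cost of locality. The second is the cost of learning the means, and the third is the cost of delayed observations.

**Theorem 3.** *Let $r\ge1$. The following hold even if all rewards are known to equal one.*

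*(a) For every $\Delta\ge2$ there is a communication graph, with $K=N$, such that for every $T$ and every policy some sequence of arm sets gives*
$$R(T)\ge cNT\min\{1,\Gamma_r/r\}.$$

*(b) For every $\rho\in(0,1]$ there is a path network, with $K=N$ and $\Delta=2$, such that for every $T$ and every policy some sequence with at most $\rho NT$ changes gives*
$$R(T)\ge cNT\min\{1/r,\sqrt{\rho/r}\}.$$

**Remark 3.** Take the worst case over networks and let $T\to\infty$.

- With unrestricted movement and $r\le\operatorname{polylog}\Delta$, the optimal value of $R(T)/(NT)$ is $\Theta(\min\{1,\Lambda/r\})$.
- With bounded degree and $V=\rho NT$, it is $\Theta(\min\{1/r,\sqrt{\rho/r}\})$ for all $r$ and $\rho$.

In particular, no fixed number of neighbor exchanges gives sublinear regret on all networks when the arms move at a positive rate.

## 6 Conclusion

We determined the long-run cost of neighbor-only communication in walking bandits, and the locality of approximate bipartite matching, up to constant factors whenever the radius is polylogarithmic in the degree.

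Two gaps remain. For larger radii, the bounds in Theorem 1 differ by a factor $O(\sqrt{\log\Delta})$. For slowly walking arms, we have not determined the dependence on $\Delta$. Also, the networks behind the tight lower bound are very large, and our rounding uses long messages.

## Appendix: Proofs of Main Results

### A.1 Proof of Theorem 1(a)

Define the *overflow* of $x$ as $\Phi(x)=\sum_v(\lambda_v-1)_+$. We use the standard fact that a fractional matching in a bipartite graph has total value at most $\nu$.

**Lemma 1.** *For $m\ge H^2$, Price2Match returns a fractional matching with*
$$w\cdot x'\ge\mathrm{OPT}(w)-\frac{\nu}{m}\left(\frac{\ln(\Delta He^\eta)}{\eta}+H^2+1\right).$$
*The expression in parentheses is $O(\Lambda)$.*

*Proof.* **Loads.** If $\lambda_v^{s-1}\le H$, each edge at $v$ grows by a factor of at most $e^\eta$. Otherwise $p_v^s\ge1$, and no edge at $v$ grows. Since $\lambda_v^0\le1$, induction gives
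$$\sum_{e\ni v}\max\{x_e^{s-1},x_e^s\}\le He^\eta. \tag{1}$$

**Edge updates.** Let $\kappa_e^s=x_e^s\ln(x_e^s/x_e^{s-1})-x_e^s+x_e^{s-1}$. The update rule gives
$$w\cdot x^s-\sum_vp_v^s\lambda_v^s=\frac1\eta\Big(|x^s|-|x^{s-1}|+\sum_e\kappa_e^s\Big). \tag{2}$$
By Taylor's theorem, $\kappa_e^s\ge(x_e^s-x_e^{s-1})^2/(2\max\{x_e^s,x_e^{s-1}\})$. Cauchy–Schwarz and (1) then yield
$$(\lambda_v^s-\lambda_v^{s-1})^2\le2He^\eta\sum_{e\ni v}\kappa_e^s.$$
Each edge has two endpoints and $2\sigma He^\eta=1/\eta$, so
$$\frac\sigma2\sum_v(\lambda_v^s-\lambda_v^{s-1})^2\le\frac1\eta\sum_e\kappa_e^s. \tag{3}$$

**Price updates.** Fix $v$, $s$ and $z\ge0$. Abbreviate
$$y=y_v^{s-1},\quad y^+=y_v^s,\quad \hat y=\hat y_v^s,\quad g=\lambda_v^s-1,\quad g'=\lambda_v^{s-1}-1.$$
The two projections onto $[0,\infty)$ satisfy
$$\sigma g(y^+-z)\ge(y^+-y)(y^+-z),\qquad \sigma g'(\hat y-y^+)\ge(\hat y-y)(\hat y-y^+).$$
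Also,
$$\sigma(g-g')(\hat y-y^+)\ge-\tfrac12\sigma^2(g-g')^2-\tfrac12(\hat y-y^+)^2.$$
Adding these three inequalities gives
$$g(\hat y-z)\ge\frac{(y^+-z)^2-(y-z)^2+(\hat y-y)^2}{2\sigma}-\frac\sigma2(g-g')^2 .$$

If the surcharge applies, then $(\hat y-y)^2/(2\sigma)\ge\sigma(H-1)^2/2\ge1$. So this term is always at least $p_v^s-\hat y$. Since $p_v^s\lambda_v^s\ge\hat y+\hat yg$, we get
$$p_v^s\lambda_v^s\ge p_v^s+zg+\frac{(y^+-z)^2-(y-z)^2}{2\sigma}-\frac\sigma2(g-g')^2. \tag{4}$$

**Summation.** Take $z=2$ at vertices with $\bar\lambda_v>1$, and $z=0$ elsewhere. Let $Z$ be the number of the former. Sum (2)–(4), and use $|x^0|\le\nu$ and $\eta\ge1$:
$$w\cdot\bar x\ge\sum_v\bar p_v+2\Phi(\bar x)-\frac{H^2Z}{2m}-\frac\nu m .$$

The final scaling produces a fractional matching and removes total value at most $\Phi(\bar x)$. Hence $Z\le2|\bar x|\le2\nu+2\Phi(\bar x)$. Using $m\ge H^2$, we obtain
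$$w\cdot x'\ge w\cdot\bar x-\Phi(\bar x)\ge\sum_v\bar p_v-(H^2+1)\nu/m .$$

For every edge, (1) gives
$$\eta m(w_{uv}-\bar p_u-\bar p_v)=\ln(x_{uv}^m/x_{uv}^0)\le\ln(\Delta He^\eta).$$
Summing this over an optimal matching bounds $\sum_v\bar p_v$ from below and proves the inequality.

If $\eta=1$, then $\Delta$ is bounded. Otherwise $H^2=4(\ln\ln\Delta)^2\sqrt{\ln\Delta}$. In both cases the expression in parentheses is $O(\Lambda)$. ∎

**Lemma 2.** *Round2Match has radius $O(1/\varepsilon)$ and returns a matching with $\mathbb E\,w(M)\ge w\cdot x-C\varepsilon|x|$.*

*Proof.* An edge can follow its trail in both directions until the trail ends, closes, or has shown $\ell_h$ distinct link vertices. This stays within distance $\ell_h+1$. So level $h$ has radius $O(\ell_h)$, and $\sum_h\ell_h=O(1/\varepsilon)$.

Before the final selection, every step preserves the expected value of every edge and keeps the values in $[0,1]$. The number of edges discarded by the final selection is at most the overflow. It therefore suffices to bound the expected final overflow by $C\varepsilon|x|$.

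**Initial rounding.** A vertex of load $\lambda\le1$ has its load changed by some $X$ with $\mathbb EX^2\le\varepsilon^2\lambda$.

- If $\lambda\ge1/2$, its expected overflow is at most $\mathbb E|X|\le2\varepsilon\lambda$.
- Otherwise its overflow is at most $(X-1/2)_+\le X^2$.

The total is at most $4\varepsilon|x|$.

Now condition on the values $\tilde x$ at the start of level $h$.

**Breakers.** Consider a breaker with load $\lambda$ and $D\le2^h\lambda$ odd edges. Its load at most doubles, so it has no overflow if $\lambda<1/2$.

Suppose that $\lambda\ge1/2$. Each of its odd edges is an end of a trail, so each trail contains at most two of them. Given the breakers, different trails have independent signs. The expected absolute change in load is therefore at most
$$2^{-h}\sqrt{2D}\le2\lambda2^{-h/2}.$$
Summing over vertices, the breakers add expected overflow at most
$$4\pi_h2^{-h/2}|\tilde x|\le4\varepsilon2^{-h/4}|\tilde x|.$$

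**Other vertices.** If a vertex has an unpaired edge, its load $\lambda$ is an odd multiple of $2^{-h}$. The function $(\cdot-1)_+$ is then affine on $[\lambda-2^{-h},\lambda+2^{-h}]$. So the change in that edge adds no overflow in expectation.

A link changes the load only if its two edges have the same sign. It then adds at most $2^{1-h}$ to the overflow. This never happens on a short trail. On a long trail, the windows of two linked edges each contain at least $\ell_h$ edges and differ in at most two. Their lowest-ranked edges coincide, forcing opposite signs, except with probability at most $2/\ell_h$.

For an edge to lie on a long trail, the first $\lceil\ell_h/2\rceil$ distinct link vertices in one of its two directions must all be non-breakers. This has probability at most
$$2(1-\pi_h)^{\ell_h/2}\le2\exp(-2^{h/8}/2).$$
There are at most $2^h|\tilde x|$ odd edges, and a trail has no more links than edges. So the links add expected overflow at most
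$$8\varepsilon2^{h/8}\exp(-2^{h/8}/2)\,|\tilde x|.$$

Both contributions are summable over $h$, and $\mathbb E|\tilde x|=|x|$. ∎

To prove Theorem 1(a), return the empty matching if $\ell\le C\Lambda$. Otherwise apply Lemma 1 with $m=\lfloor\ell/3\rfloor$, and Lemma 2 with $\varepsilon$ a sufficiently large constant divided by $\ell$. ∎

### A.2 Proof of Theorem 1(b)

An *$(\ell,\Delta,\delta)$-hard instance* consists of a fixed connected graph $\mathcal G$ on $N$ players and a random availability graph, compatible with $\mathcal G$, with $N$ arms and degree at most $\Delta$. It must have the following property. Suppose that each player's action is a function of the sets of the players within $\mathcal G$-distance $\ell$. Then the matching $M$ of successful pulls satisfies
$$\mathbb E|M|\le\mathbb E\nu-\delta N .$$
Randomized choices are covered by conditioning on the random bits.

**Lemma 3 (Product of paths).** *For all $\ell\ge1$ and $\Delta\ge2$, there is a hard instance with $\delta=c\min\{1,\sqrt{\ln\Delta}/\ell\}$.*

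*Proof.* Let $D=\lfloor\log_2\Delta\rfloor$ and $q=16(\ell+1)$. The players are the points of $X=\{1,\dots,q\}^D$, adjacent in $\mathcal G$ at $\ell_\infty$-distance one.

Draw $\xi\in\{\pm1\}^D$ uniformly. Place the arms at $X+\xi/2$, and name them by their positions modulo $q$. A player sees the arms placed at $\ell_\infty$-distance $1/2$ from her in $\mathbb R^D$. The degree is at most $2^D$, and $x\mapsto x+\xi/2$ is a perfect matching. Define
$$f(z)=\sum_{i=1}^D\xi_i\Big(z_i-\frac{q+1}2\Big).$$

The set of player $x$ depends on $\xi_i$ only if $x_i\in\{1,q\}$. So her action depends on $\xi_i$ only if $x_i\le\ell+1$ or $x_i\ge q-\ell$. Let $I(x)$ be the set of these coordinates. Its average size over $x$ is $D/8$.

Write her chosen arm as $x+\zeta/2$ with $\zeta\in\{\pm1\}^D$, and take a fixed $\zeta$ if she idles. Given $(\xi_i)_{i\in I(x)}$, the sum $\sum_{i\notin I(x)}\xi_i\zeta_i$ is symmetric and has variance at most $D$. Its positive part has mean at most $\sqrt D/2\le D/2$. Therefore
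$$\mathbb E\sum_{(x,a)\in M}\big(f(a)-f(x)\big)_+\le\frac N2\Big(\frac D8+\frac D2\Big)=\frac5{16}DN. \tag{5}$$

For every $\xi$, Chebyshev's inequality shows that $|f(x)|\le q\sqrt D$ for at least $11N/12$ players. Let $A=q\sqrt D+D/2$, and let $\tilde f$ be $f$ clipped to $[-A,A]$. Since $f(x+\xi/2)=f(x)+D/2$,
$$\frac{11}{24}DN\le\sum_{\text{arms}}\tilde f-\sum_{\text{players}}\tilde f\le\sum_{(x,a)\in M}\big(f(a)-f(x)\big)_++2A(N-|M|).$$
Together with (5), this gives
$$N-\mathbb E|M|\ge\frac{7DN}{96A},$$
as required. ∎

**Lemma 4 (Slow path).** *Let $m,J$ be positive integers with $mJ\ge2\ell$ and $(128m^2J)^{J+3}\le\Delta$. Then there is an $(\ell,\Delta,1/(8m))$-hard instance.*

*Proof.* We construct a multigraph in which every near-maximum matching must use certain special edges. We then show that local views cannot identify these edges.

**Step 1: the multigraph.** A loop counts once toward the degree. Put
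$$n=32mJ,\qquad W=4mn,\qquad Q=(n+J)W^{J+1},\qquad d_0=WQ.$$

At every stage the vertices form two blocks, the *core* and the *fringe*. The fringe has no internal edges. The core induces a $d$-regular multigraph, where $d\ge d_0$ is a multiple of $n+J$. The *cross-degree* $\chi(u)$ is the number of edges from $u$ to the other block.

At stage $0$, the core is $R_0\cup L_0$ and the fringe is $R_1$. Each of these three sets has $n$ vertices. Pair $R_0$ with $L_0$, and join each pair by $d_0-1$ parallel edges. Give each core vertex one loop. Join $R_1$ to $L_0$ by a perfect matching.

For $i=1,\dots,m$, perform $J$ padding steps. If $i<m$, follow them by one closing step.

*Padding step $j$, for $j=1,\dots,J$.*

- Add a fringe vertex, joined to every old core vertex $u$ by $W^j-\chi(u)$ edges.
- Add a core vertex with $d$ loops, joined to every old fringe vertex $u$ by $W^j-\chi(u)$ edges.

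*Closing step.* The fringe now has $n+J$ vertices.

- Add a set $L_i$ of $n+J$ vertices. Join each to every fringe vertex by $d/(n+J)$ edges.
- Add one further vertex, joined to every old vertex $u$ by $Q-\chi(u)$ edges.
- Add loops at these new vertices to bring their degrees to $d+Q$. All vertices now have degree $d+Q$. Declare all of them to be the core.
- Add a new fringe $R_{i+1}$ of $n$ vertices, matched into $L_i$ by $n$ disjoint edges.

In each step, "old" and $\chi$ refer to the situation before the step.

The sets $R_0,\dots,R_m$ contain $(m+1)n$ vertices. The number of other vertices is
$$n+(m-1)(n+J+1)+2mJ\le mn+n/8. \tag{6}$$
So there are fewer than $W$ vertices in total.

By induction, all cross-degrees are below $W^j$ before padding step $j$, and below $W^{J+1}\le Q$ after step $J$. The further vertex of a closing step receives at most $WQ\le d$ edges. Thus all steps are well defined. The final maximum degree is at most
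$$d_0+mQ\le2WQ\le W^{J+3}\le\Delta .$$
The number of steps is $k=mJ+m-1\ge2\ell$.

**Step 2: indistinguishability.** Define equivalence relations on the final multigraph. All vertices are $\sim_0$-equivalent. We have $u\sim_{j+1}u'$ if $u$ and $u'$ have equally many edges into each $\sim_j$-class. Each relation refines the preceding one.

Suppose that $u,u'$ lie in the same block at stage $t$, that is, after $t$ steps. Then three properties hold.

1. They share a block at every later stage.
2. They have equally many edges into each block of stage $t+1$. After padding step $j$, the counts into the core and the fringe are $(d,W^j)$ for old core vertices and $(W^j,0)$ for old fringe vertices. After a closing step, they are $(d+Q,0)$ for all old vertices.
3. They have equally many edges to each vertex created at a step $t'\ge t+2$. Indeed, that multiplicity depends only on the block and cross-degree at stage $t'-1$. These agree by properties 1 and 2, applied at stage $t'-2$.

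No step adds edges between old vertices. We claim that $u\sim_{k-t}u'$, by downward induction on $t$. The claim is trivial at $t=k$. If it holds at stage $t+1$, each $\sim_{k-t-1}$-class is a union of blocks of that stage and vertices created later. Properties 2 and 3 then give the claim at stage $t$.

In particular,
$$\text{all vertices of }R_0\cup L_0\text{ are }\sim_k\text{-equivalent}. \tag{7}$$

**Step 3: special edges.** Take the bipartite double cover. Every vertex gets a player copy and an arm copy. Player $u$ is joined to arm $u'$ with the multiplicity of $uu'$. Call the $n$ edges that come from the loops of $R_0$ *special*.

The special edges, together with both copies of each matching from $R_{i+1}$ into $L_i$, form a matching of size $(2m+1)n$.

Every non-special edge has an endpoint outside the copies of $\bigcup_iR_i$. By (6), a matching has at most $2mn+n/4$ non-special edges.

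In an $F$-fold covering graph, these counts are multiplied by $F$, and the relations $\sim_j$ are inherited.

**Step 4: high girth.** Put $R=2\ell+1$. For any number of generators, there is a finite group generated by that many involutions in which no nonempty reduced word of length at most $2R+1$ is trivial. Here a word is *reduced* if consecutive letters differ.

To obtain such a group, let it act on the reduced words of length at most $2R+1$. Generator $a$ swaps $w$ and $wa$ whenever both are such words, and fixes the remaining words. Each nonempty such word then moves the empty word.

Given a bipartite multigraph and a bijection $\theta$ from its edges to the generators, define its *lift*. The vertices are pairs $(u,g)$ with $g$ in the group. Each edge $e=uu'$ gives the edges from $(u,g)$ to $(u',g\theta(e))$. The lift is a covering graph, and it has no cycle of length at most $2R+1$.

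Let $G^\circ$ be a lift of the double cover. A player $u$ over $R_0$ has $d_0$ edges to arms over $R_0\cup L_0$, and exactly one is special. Its radius-$R$ ball is a tree. We claim that an automorphism of this rooted tree maps the special edge to any other of these $d_0$ edges.

To see this, consider edges $ab$ and $a'b'$ with $a\sim_{j-1}a'$ and $b\sim_jb'$. The neighbors of $b$ and $b'$ can be paired within $\sim_{j-1}$-classes, with $a$ paired to $a'$. By induction, the depth-$j$ branch at $b$ away from $a$ is isomorphic to the one at $b'$ away from $a'$. Apply this with $a=a'=u$ and $j=R-1\le k$, using (7), and swap the two branches.

**Step 5: a fixed communication graph.** Take a group as in Step 4, now with one generator for each edge of $G^\circ$. Let $G^*$ be the disjoint union of the lifts of $G^\circ$ over *all* bijections $\theta$. Call $g$ the *site* of a vertex $(u,g)$, and measure distances between sites in the Cayley graph.

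Give each site a fixed set of player names and a fixed set of arm names. Assign these to the site's vertices by independent uniform bijections. This defines the random availability graph.

Join two player names in $\mathcal G$ when their sites are at distance at most two. This graph is fixed and connected, and players who share an arm are adjacent in it.

The action of a player at site $g$ depends only on the named subgraph $G^*_g$ induced by the sites within distance $R$ of $g$. The names are uniformly random. So the probability that an edge is chosen by its player at $g$ is invariant under automorphisms of $G^*_g$ that preserve sites and sides.

A non-backtracking walk from site $g$ spells a reduced word, so it moves away from $g$ for its first $R+1$ steps. Hence the component of $(u,g)$ in $G_g^*$, within copy $\theta$, is a copy of the radius-$R$ ball of $u$ in $G^\circ$.

Let $\alpha$ be an automorphism of this ball that takes the special edge $e$ to another edge $e'$, as in Step 4. Extend $\alpha$ by the identity to a permutation of the edges of $G^\circ$. Then $\alpha$ maps the component of $(u,g)$ in copy $\theta\circ\alpha$ onto its component in copy $\theta$, preserving sites. Swapping these two components is an automorphism of $G^*_g$.

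Thus $e$ is chosen in copy $\theta\circ\alpha$ with the same probability as $e'$ is chosen in copy $\theta$. Averaged over $\theta$, all $d_0$ edges at $u$ are equally likely. Each therefore has average probability at most $1/d_0$.

Let $F$ be the covering multiplicity of $G^*$ over the double cover. The expected number of special edges in $M$ is at most $nF/d_0\le nF/4$. By Step 3,
$$\nu-\mathbb E|M|\ge(2m+1)nF-\Big(2mn+\frac n4\Big)F-\frac{nF}4=\frac{nF}2.$$
Since $N\le WF=4mnF$, this is at least $N/(8m)$. ∎

**Lemma 5.** *For all $\ell\ge1$ and $\Delta\ge2$, there is a hard instance with $\delta=c\min\{1,\Gamma_\ell/\ell\}$.*

*Proof.* Lemma 3 supplies the term $\sqrt{\ln\Delta}$. Put $s=\ln\Delta/(10\ln(2\ell))$. If $s<4$, Lemma 3 also supplies the other term.

Otherwise take $J=\min\{2\ell,\lfloor s\rfloor-3\}$ and $m=\lceil2\ell/J\rceil$. Then $128m^2J\le1024\ell^3\le(2\ell)^{10}$, so Lemma 4 applies. It gives
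$$\delta=\frac1{8m}\ge\frac{J}{32\ell}\ge\frac{\min\{2\ell,s/5\}}{32\ell}.$$
Use the harder of the two instances. ∎

A radius-$\ell$ algorithm on the availability graph is among the rules covered by a hard instance. Since $\nu\le N$, it satisfies $\mathbb E|M|\le(1-\delta)\mathbb E\nu$. Some realization of the graph therefore proves Theorem 1(b). ∎

### A.3 Proof of Theorem 2

By Hoeffding's inequality, with probability at least $1-1/(KT)$ the following holds for all $k$ and all $n\le T$: the average of the first $n$ samples of arm $k$ is within $\sqrt{\gamma/n}$ of $\mu_k$. The failure event contributes $O(1)$ to the regret. Outside it, an index based on $n\ge1$ samples satisfies $0\le U_k-\mu_k\le2\sqrt{\gamma/n}$.

Suppose that $M_\tau$ is used in round $t$. Let $M'_t\subseteq M_\tau$ be the pairs that are still available. Let $D_t$ be the number of players with $S_i(t)\ne S_i(\tau)$. Then
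$$\mathrm{OPT}_t(\mu)\le\mathrm{OPT}_\tau(\mu)+D_t,\qquad |M_\tau\setminus M'_t|\le D_t.$$
Writing $U=U(\tau)$, outside the failure event we have
$$\mathrm{OPT}_t(\mu)-\mu(M'_t)\le\big[\mathrm{OPT}_\tau(U)-U(M_\tau)\big]+2D_t+\sum_{(i,k)\in M'_t}(U_k-\mu_k).$$

The bracket is always nonnegative. By Theorem 1(a), its expectation is at most $C\Lambda N/(rB)$.

Since $t-\tau\le2B-2$, we have $\sum_tD_t\le2(B-1)V$.

The index behind the $j$-th pull of an arm uses at least $j-N-2B$ samples, and there are at most $NT$ pulls. By Cauchy–Schwarz, the last term sums to at most $K(N+2B)+4\sqrt{\gamma NKT}$.

The initial idle rounds cost at most $N(B-1)$. Therefore
$$R(T)\le C\left(\frac{\Lambda NT}{rB}+(B-1)(V+K)+NK+\sqrt{\gamma NKT}\right).$$
Consider the cases $B=1$ and $B>1$ separately. In both, the first two terms sum to at most
$$2\min\left\{\frac{\Lambda NT}r,\ \sqrt{\frac{\Lambda NT(V+K)}r}\right\}.$$
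The theorem follows from $\sqrt{V+K}\le\sqrt V+\sqrt K$ and $\Lambda\le\ln\Delta$. ∎

### A.4 Proof of Theorem 3

**(a)** Take the instance of Lemma 5 with $\ell=r$, and draw an independent availability graph in every round.

Condition on the past and on the policy's random bits. Each current action is then a function of the current sets within distance $r$. So every round has expected regret at least $\delta N$. Some fixed sequence attains at least the expected total.

**(b)** Let $B=\lceil(r\rho)^{-1/2}\rceil$. Take the instance of Lemma 3 with $\Delta=2$ and $\ell=2rB$. Its network is a path with $N=16(2rB+1)$ players.

Redraw $\xi$ every $B$ rounds. Only the sets of the two end players can change. So there are at most
$$\frac{2T}B\le\frac{NT}{16rB^2}\le\rho NT$$
changes.

In one round, information travels at most $r$ hops by messages and one more by collisions. Condition on the policy's random bits and on the history before the latest redraw. Until the next redraw, every action is then a function of the current sets within distance $(r+1)B\le\ell$.

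By Lemma 3, each round has expected regret at least $cN/(rB)$. This is $\Omega(N\min\{1/r,\sqrt{\rho/r}\})$. Again, some fixed sequence attains at least the expected total. ∎
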